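\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{An Online Method for Global Mode Estimation with\\ Optimal Almost Sure Rates and Logarithmic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mode of a smooth unimodal density can be approximated from streaming samples by regularized stochastic gradient ascent, but the limit of this procedure is in general not the mode. We give an online algorithm that has no tuning parameter, keeps $O(p\log n)$ bits after $n$ samples in $\R^p$, and converges almost surely to the global mode of every density that has a well-separated one. If the density falls from its peak like the $\beta$-th power of the distance, with $\beta$ unknown, the error is almost surely $O((\log\log n/n)^{1/(2\beta+p)})$. A Newton refinement with $O(p^2\log n)$ registers attains $(\log\log n/n)^{(s-1)/(2s+p)}$ at a nondegenerate peak of unknown smoothness $s>2$. We prove that no estimator improves either rate, even with all the samples in memory. For peaks that lie between two different powers, we show that limited memory has a polynomial cost. We determine the optimal exponent for every memory budget, and our algorithm attains it.
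\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} mean of a data stream can be tracked at the optimal rate by keeping one running sum. The mode is often a more informative summary, but it is harder to track. It depends on the density near an unknown point and at an unknown scale, and the density may have several peaks. In this work we ask how accurately the mode can be estimated when each sample is seen once and only a few numbers are retained.

Kamanchi, Diddigi, Prabuchandran and Bhatnagar \cite{kam} study the recursion
\[
m_{n+1}=m_n+a_n\big(\nabla K_\e(m_n-X_{n+1})-\lambda m_n\big)
\]
for a smooth unimodal density $f$ on $\R^p$, with a fixed bandwidth $\e$ and a regularization coefficient $\lambda$. Their main theorem states that $m_n$ converges almost surely (a.s.) to the set of stable equilibria of $\dot x=\nabla(f*K_\e)(x)-\lambda x$. This set need not contain the mode. For the exponential density, whose mode is $0$, they report an estimate near $0.70$. They leave rates of convergence and Newton-type methods as open directions.

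The other work on the problem falls into two groups. Methods of the first group have the whole sample at their disposal. Parzen \cite{parzen} maximizes a kernel density estimate. Laws of the iterated logarithm for this estimator and for a semirecursive variant are proved in \cite{mp,mpt}, with bandwidths chosen from the known smoothness. Klemel\"a \cite{klemela} adapts to unknown smoothness, and shows that this costs a logarithmic factor in the risk. The estimators of \cite{dk,st} are optimal up to logarithms at quadratic peaks. Arias-Castro, Qiao and Zheng \cite{aqz} show that $n^{-1/(2\beta+p)}$ is the minimax rate when $f$ falls from its maximum like the $\beta$-th power of the distance. They attain it for compactly supported $f$ and unknown $\beta$ by repeatedly refining a histogram of the stored data, provided that two parameters of the method exceed thresholds that depend on $f$.

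Methods of the second group are recursive. Devroye \cite{devroye} gives consistent estimates for possibly multimodal densities, without a rate. Tsybakov \cite{tsy} gives a gradient recursion with the minimax rate $n^{-(s-1)/(2s+p)}$ at a nondegenerate peak of smoothness $s$. It is tuned with $s$ and, being a gradient method, needs global conditions on the shape of $f$.

The results nearest to ours are those of \cite{kam,tsy,aqz}. We go beyond them in the following respects.
\begin{itemize}
\item With $O(p\log n)$ bits and no tuning, our estimates converge a.s.\ to the global mode itself. Smoothness, unimodality and moment conditions are not needed. The same estimates have the a.s.\ rate $(\log\log n/n)^{1/(2\beta+p)}$ for all $\beta$ at once (Theorem~\ref{main}). For a prescribed sample size and confidence level, the rate of \cite{aqz} is attained in one pass with no loss (Corollary~\ref{fixed}).
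\item A Newton refinement has the a.s.\ rate $(\log\log n/n)^{(s-1)/(2s+p)}$. It allows multimodal densities and uses neither $s$ nor the curvature (Theorem~\ref{newton}).
\item Both a.s.\ rates are optimal among all estimators, iterated logarithm included (Theorem~\ref{lil}).
\item Suppose that the fall of $f$ is only known to lie between the powers $\alpha<\beta$, and put $\kappa=\beta/\alpha$. We show that the best error attainable with $n^{\mu+o(1)}$ bits is $n^{-\gamma+o(1)}$, where
\begin{equation}\label{gamma}
\gamma=\min\{\gamma_1,(1+\mu)\gamma_2\},\qquad
\gamma_1=\frac1{2\beta+p\kappa},\qquad \gamma_2=\frac1{2\beta+2p\kappa-p}.
\end{equation}
Our algorithm attains it without knowing $\alpha$ or $\beta$ (Theorems~\ref{main} and~\ref{memory}). Thus logarithmic memory suffices for the unrestricted rate exactly when $\alpha=\beta$.
\end{itemize}

Several of our tools come from elsewhere. Spreading a sampling budget over scales with polynomially decaying weights is used in parameter-free optimization \cite{bgv}. The refinement selects its bandwidth by Lepski's rule \cite{lepski}. The iterated logarithm lower bound adapts the sequential testing argument of Duchi and Haque \cite{dh}. The memory lower bound follows the plan of Shamir's hide-and-seek argument \cite{shamir}, and is related to bounds for the needle problem \cite{needle}. The central new step is Proposition~\ref{contract}. It shows that one stored cube carries enough information about both the position and the scale of the peak to make the normalized error contract from one stage to the next.

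\section{Background and Preliminaries}

Let $X_1,X_2,\dots$ be independent samples from a density $f$ on $\R^p$, and let $f^*=\operatorname{ess\,sup}f\in(0,\infty]$. We write $\|\cdot\|$ for the maximum norm and $|\cdot|_2$ for the Euclidean norm. The positive constants $c,C$ may change from line to line. They depend only on $p$, on the kernel fixed in Section III, and on the parameters $\alpha,\beta,s,L,\mu$. We write $u\asymp v$ if $cv\le u\le Cv$.

\subsection{Modes and Peaks}

\begin{definition}
A point $m^*$ is a well-separated mode of $f$ if $\operatorname{ess\,sup}_{\|x-m^*\|\ge r}f(x)<f^*$ for every $r>0$.
\end{definition}

The unique maximizer of a continuous density is well separated if the density has connected upper level sets, or if it vanishes at infinity.

A \emph{cube} of level $j\ge0$ and index $k\in\mathbb Z^p$ is the set $Q=2^{-j}(k+[0,1)^p)$. We put
\[
\bar f(Q)=2^{jp}\int_Qf,\qquad g(Q)=\sqrt{\bar f(Q)},\qquad
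\Delta(Q)=\sqrt{f^*}-g(Q),\qquad r(Q)=\sup_{x\in Q}\|x-m^*\|.
\]
Note that $2^{-j}\le 2r(Q)$. The following assumptions are used only for rates. In them $0<\alpha\le\beta$, $s>2$ and $L\ge1$.
\begin{enumerate}
\item[\textbf{A1.}] $f^*\le L$, $\|m^*\|\le L$, and $f(x)\le f^*-L^{-1}\min(\|x-m^*\|,1)^\beta$ for almost every $x$.
\item[\textbf{A2.}] For every $j\ge0$ there is a cube $Q_j^*$ of level $j$ with $\bar f(Q_j^*)\ge f^*-L2^{-\alpha j}$.
\item[\textbf{A3.}] On $\{\|x-m^*\|\le1/L\}$, the partial derivatives of $f$ up to order $k=\lceil s\rceil-1$ are continuous and bounded by $L$. Those of order $k$ are H\"older continuous there with exponent $s-k$ and constant $L$.
\end{enumerate}
Let $\cP(\alpha,\beta,L)$ be the set of densities that satisfy A1 and A2, and let $\cS(s,L)$ be the set of those in $\cP(2,2,L)$ that also satisfy A3. Assumption A2 holds if $f(x)\ge f^*-L\|x-m^*\|^\alpha$ for all $x$, so the case $\alpha=\beta$ covers the densities of \cite{aqz}. It also allows a jump at the mode.

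\begin{lemma}\label{geom}
\begin{enumerate}
\item If $m^*$ is a well-separated mode and the cubes $Q_t$ satisfy $\bar f(Q_t)\to f^*$, then $r(Q_t)\to0$.
\item If $f\in\cP(\alpha,\beta,L)$, then $\min(r(Q),1)^\beta\le C\Delta(Q)$ for every cube $Q$, and $\Delta(Q_j^*)\le C2^{-\alpha j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Some face of $Q$ differs from $m^*$ by $r(Q)$ in one coordinate. The side of $Q$ is at most $2r(Q)$, so the quarter of $Q$ next to this face is at distance at least $r(Q)/2$ from $m^*$. When $f^*<\infty$, this gives
\begin{equation}\label{quarter}
f^*-\bar f(Q)\ge\tfrac14\Big(f^*-\operatorname*{ess\,sup}_{\|x-m^*\|\ge r(Q)/2}f(x)\Big),
\end{equation}
and statement 1 follows. When $f^*=\infty$, the volume of $Q_t$ is at most $1/\bar f(Q_t)\to0$. Moreover $Q_t$ eventually meets any given ball around $m^*$, since $f$ is essentially bounded outside it. So statement 1 holds again.

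Under A1 we have $1/L\le f^*\le L$, and hence $f^*-\bar f(Q)=(\sqrt{f^*}+g(Q))\Delta(Q)\asymp\Delta(Q)$. Statement 2 now follows from \eqref{quarter}, A1 and A2.
\end{proof}

\subsection{Confidence Bounds}

We work with square roots because their confidence intervals have a width that does not depend on $f$. The next bound goes back to Okamoto \cite{okamoto}.

\begin{lemma}\label{binom}
If $Y$ is binomial with parameters $N$ and $q$, then $\PP\big(|\sqrt{Y/N}-\sqrt q|>\sqrt{\ell/N}\big)\le2e^{-\ell}$ for all $\ell>0$.
\end{lemma}
\begin{proof}
By Chernoff's bound, the tail of $Y/N$ beyond a point $u$, on the side away from $q$, has probability at most $e^{-N\mathrm{kl}(u,q)}$. Here $\mathrm{kl}$ is the Kullback--Leibler (KL) divergence between Bernoulli laws. It dominates the squared Hellinger distance, so $\mathrm{kl}(u,q)\ge(\sqrt u-\sqrt q)^2$.
\end{proof}

\section{Motivation and Algorithm}

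\subsection{Search for the Peak}

A gradient cannot tell the highest peak from the others, so we compare averages over cubes instead. Every cube satisfies $g(Q)\le\sqrt{f^*}$. Suppose that a lower confidence bound for $g(Q)$ is close to $\sqrt{f^*}$. Then $Q$ is near the mode and not too large, by Lemma~\ref{geom}. It is also not too small, since otherwise its confidence interval would be wide. The next stage should therefore spend most of its samples on cubes that resemble $Q$ in both position and size. We also search around the origin. This lets the algorithm recover from early mistakes, and replaces the regularization of \cite{kam} without introducing a bias.

The stream is cut into consecutive epochs, and epoch $t\ge1$ has $2^t$ samples. It produces a cube $Q_t$ with level $j_t$ and center $x_t$, starting from $Q_0=[0,1)^p$. After $n$ samples, $T=\lfloor\log_2(n+2)\rfloor-1$ epochs are complete, and the estimate is $m_n=x_T$.

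Epoch $t$ uses $M_t=2^{\lceil\mu t\rceil}$ counters, where $\mu\in[0,1]$ describes the available memory. The basic version has $\mu=0$, that is, a single counter. Except in Corollary~\ref{fixed}, the confidence levels are
\[
\lambda_t=\lceil2\log(t+1)\rceil .
\]
For $z\in\R^p$, the \emph{window} $W(z,j,d)$ consists of the $(2^{d+1}+1)^p$ cubes of level $j$ whose index $k$ satisfies $\|k-\lfloor2^jz\rfloor\|\le2^d$. In epoch $t$ we attach to it the numbers
\begin{equation}\label{param}
\begin{gathered}
a=1+|j-j_{t-1}|,\qquad G=\Big\lceil\frac{(2^{d+1}+1)^p}{M_t}\Big\rceil,\qquad N=\Big\lfloor\frac{2^t}{8a^2d^2G}\Big\rfloor,\\
\ell=\lambda_t+2a+3pd,\qquad \sigma=\sqrt{2^{jp}\ell/N}.
\end{gathered}
\end{equation}

\begin{algorithm}[H]
\caption{Epoch $t$ of the search for the mode}\label{alg}
\begin{algorithmic}[1]
\For{$z\in\{0,x_{t-1}\}$, $0\le j\le t$ and $1\le d\le2t$ such that $N\ge1$}
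\State Split $W(z,j,d)$, in lexicographic order, into $G$ groups of at most $M_t$ cubes.
\For{each group}
\State Read $N$ new samples and count the number $Y_Q$ that fall in each cube $Q$ of the group.
\State Give $Q$ the score $\sqrt{2^{jp}Y_Q/N}-2\sigma$.
\State Retain only the best score of this epoch so far, together with its cube.
\EndFor
\EndFor
\State Skip the remaining samples of the epoch.
\State \textbf{return} the retained cube $Q_t$ and its score $\Gamma_t$ (or $Q_{t-1}$ and $0$, if no cube was scored).
\end{algorithmic}
\end{algorithm}

We write $\sigma_t$ for the value of $\sigma$ in the winning score. The epoch has enough samples, because $\sum GN\le 2\cdot2^{t-3}(\pi^2/3-1)(\pi^2/6)<2^t$.

The center of the winner is within $4^t+1$ of $0$ or of $x_{t-1}$, so every index has $O(t)$ bits per coordinate. A score is stored as the integers $(Y_Q,N,\ell,j)$, and two scores can be compared exactly by repeated squaring. The memory is therefore $O((p+n^\mu)\log n)$ bits. For $\mu=0$ the amortized work is $O(p)$ arithmetic operations per sample.

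\subsection{Newton Refinement}

The following procedure runs beside Algorithm~\ref{alg}, on the same samples. Fix a real Schwartz function $K$ whose Fourier transform equals $1$ near the origin, and let $K_\e(x)=\e^{-p}K(x/\e)$. Then $\int K=1$ and all other moments of $K$ vanish, so $K_\e*P=P$ for every polynomial $P$. Let $y_0=0$. Epoch $t$ consists of three steps.
\begin{enumerate}
\item For each multi-index $\nu$ with $|\nu|\in\{1,2\}$ and each $0\le j\le J_t=\lfloor t/(p+1)\rfloor$, accumulate the average $D_{\nu,j}$ of $(\partial^\nu K_{2^{-j}})(y_{t-1}-X_i)$ over all $2^t$ samples of the epoch.
\item Put $\tau_{\nu,j}=3(1+|\Gamma_t|)\,\|\partial^\nu K\|_{L^2}\,2^{j(|\nu|+p/2)}\sqrt{\lambda_t2^{-t}}$. For each $\nu$, select the smallest $j$ such that $|D_{\nu,j}-D_{\nu,i}|\le4\tau_{\nu,i}$ for all $j\le i\le J_t$. The selected averages form a gradient estimate $u$ and a Hessian estimate $H$.
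\item Set $y_t=y_{t-1}-H^{-1}u$ if this point is defined and lies within $1/t$ of $x_t$. Otherwise set $y_t=x_t$.
\end{enumerate}
The refined estimate is $\tilde m_n=y_T$. It needs $O(p^2\log n)$ real registers.

\section{Convergence Analysis}

Call epoch $t$ \emph{good} if every count made in it satisfies $|\sqrt{2^{jp}Y_Q/N}-g(Q)|\le\sigma$. The three propositions below hold for any deterministic levels $\lambda_t\ge1$. We first show that bad epochs are rare.

\begin{proposition}\label{good}
Epoch $t$ is good with probability at least $1-e^{-\lambda_t}$.
\end{proposition}
\begin{proof}
Given the earlier epochs, the schedule of epoch $t$ is fixed and each count is binomial. A window has at most $5^{pd}$ cubes, each value of $a$ arises from at most two levels, and $5e^{-3}<1/4$. By Lemma~\ref{binom}, the probability of failure is at most
\[
2\sum_{z,j,d}5^{pd}e^{-\ell}\le4e^{-\lambda_t}\cdot\frac{2}{e^2-1}\cdot\sum_{d\ge1}4^{-d}\le e^{-\lambda_t}.\qedhere
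\]
\end{proof}

The next proposition compares the winner with an arbitrary cube.

\begin{proposition}\label{compare}
There is a constant $C_p$, depending only on $p$, with the following property. Let $Q$ be a cube of any level $j\ge0$, let $z\in\{0,x_{t-1}\}$, and let $R\ge2+2^j\dist(z,Q)$. With $a=1+|j-j_{t-1}|$, put
\begin{equation}\label{V}
V=C_p\,a^2(\log R)^2(\lambda_t+a+\log R)\,2^{-t}\Big(1+\frac{R^p}{M_t}\Big)2^{jp}.
\end{equation}
If epoch $t$ is good and $V\le1$, then
\begin{equation}\label{sandwich}
g(Q_t)-\sigma_t\ \ge\ \Gamma_t\ \ge\ g(Q)-3\sqrt V .
\end{equation}
\end{proposition}
\begin{proof}
Let $d=\lceil\log_2R\rceil$. The index of $Q$ is within $1+2^j\dist(z,Q)\le2^d$ of $\lfloor2^jz\rfloor$, so $Q\in W(z,j,d)$. For this window $G\le1+(5R)^p/M_t$. Hence we can choose $C_p$ so that $16a^2d^2G\ell\,2^{jp-t}\le V$.

If $V\le1$, it follows that $j\le t$, that $2^d\le GM_t\le4^t$, and that $N\ge2^t/(16a^2d^2G)\ge1$. So the window is examined, and its $\sigma$ is at most $\sqrt V$. In a good epoch, every score of a cube $Q'$ lies between $g(Q')-3\sigma$ and $g(Q')-\sigma$. Apply the lower bound to $Q$ and the upper bound to the winner.
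\end{proof}

Taking $z=0$ gives a consequence that we use twice. If $\lambda_t\le3t$, then $j_{t-1}\le t$ implies
\begin{equation}\label{crude}
V=O(t^32^{-t}),\quad\text{uniformly over cubes $Q$ of bounded level and bounded $\dist(0,Q)$.}
\end{equation}

We now come to the main step. Let $\kappa=\beta/\alpha\ge1$ and let $\gamma$ be as in \eqref{gamma}. Note that $\gamma=1/(2\beta+p)$ when $\alpha=\beta$. Define
\[
b_t=\begin{cases}\lambda_t2^{-t},&\alpha=\beta,\\ t^52^{-t},&\alpha<\beta,\end{cases}\qquad\qquad h_t=b_t^{\gamma}.
\]

\begin{proposition}\label{contract}
There are constants $C$ and $T_0$ such that the following holds for all $f\in\cP(\alpha,\beta,L)$ and $T\ge T_0$. Suppose that for every $t\in[T/2,T]$, epoch $t$ is good, $\lambda_t\le3t$ and $1/2\le\lambda_{t-1}/\lambda_t\le2$. Then $r(Q_T)\le Ch_T$.
\end{proposition}
\begin{proof}
Throughout, $t\in[T/2,T]$ and $w_t=\Delta(Q_t)+\sigma_t$.

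\emph{Step 1: rough localization.} By Lemma~\ref{geom}, there is a constant $j_*$ such that $r(Q_j^*)\le C2^{-j/\kappa}\le1$ for all $j\ge j_*$. For such $j$ we have $\dist(0,Q_j^*)\le L+1$. Apply \eqref{sandwich} and \eqref{crude} to $Q_j^*$ with $j$ large but fixed. This shows that $w_t$ is below any prescribed positive constant once $T_0$ is large. In particular $w_t\le1$, and Lemma~\ref{geom} and Proposition~\ref{compare} give
\begin{equation}\label{two}
r(Q_t)\le Cw_t^{1/\beta},\qquad w_t\le\Delta(Q)+3\sqrt V.
\end{equation}
The second bound holds for all $Q,z,R$ as in Proposition~\ref{compare}, since it is trivial when $V>1$.

\emph{Step 2: choice of a competitor.} Let $Z_t=\max(2,w_t^{1/\beta}/h_t)$. Fix $t$ with $t-1\ge T/2$ and write
\[
h=h_t,\qquad Z=Z_{t-1},\qquad Y=Z^\theta,\qquad \theta=\frac{p}{2\beta+2p}<\frac12 .
\]
We have $h_{t-1}\asymp h$. By Step 1, $Yh\le Zh$ is therefore as small as we wish. Choose $j$ with $(Yh)^\kappa/2<2^{-j}\le(Yh)^\kappa$. Then $j\ge j_*$, and
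\[
\Delta(Q_j^*)\le C(Yh)^\beta,\qquad r(Q_j^*)\le CYh,\qquad r(Q_{t-1})\le CZh .
\]
We use \eqref{two} with $Q=Q_j^*$ and $z=x_{t-1}$. Since $\dist(z,Q)\le CZh$ and $Zh(Yh)^{-\kappa}\ge1$, we may take $R=CZh(Yh)^{-\kappa}$.

We claim that
\begin{equation}\label{claim}
a^2(\log R)^2(\lambda_t+a+\log R)\,2^{-t}\le Cb_t\log^5Z .
\end{equation}
Let $\alpha<\beta$. As $h\ge2^{-\gamma t}$ and $Zh\le1$, each of $j$, $a$, $\log R$ and $\lambda_t$ is at most $Ct$, and \eqref{claim} follows.

Let $\alpha=\beta$. Then $R\le CZ$, and it remains to show that $a\le C\log Z$. By \eqref{param},
\[
2^{pj_{t-1}}h_{t-1}^{2\beta+p}=2^{pj_{t-1}}b_{t-1}\le\sigma_{t-1}^2\le w_{t-1}^2\le(Zh_{t-1})^{2\beta}.
\]
Together with $2^{-j_{t-1}}\le2r(Q_{t-1})$, this gives $chZ^{-2\beta/p}\le2^{-j_{t-1}}\le CZh$. Since $h/2\le2^{-j}\le Zh$, we obtain $a\le C\log Z$. This proves \eqref{claim}.

\emph{Step 3: contraction.} Since $2^{-t}\le b_t\le1$, the definition of $\gamma$ gives
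\[
b_t\le h^{2\beta+p\kappa},\qquad b_t/M_t\le b_t^{1+\mu}\le h^{2\beta+2p\kappa-p}.
\]
Substitute these bounds and \eqref{claim} in \eqref{V}. Using $\kappa\ge1$, $Y\ge1$ and $Z^p=Y^{2\beta+2p}$, we get
\begin{align*}
V&\le C\Big(b_t(Yh)^{-p\kappa}+\frac{b_t}{M_t}(Zh)^p(Yh)^{-2p\kappa}\Big)\log^5Z\\
&\le Ch^{2\beta}\big(1+Z^pY^{-2p}\big)\log^5Z\ \le\ C(Yh)^{2\beta}\log^5Z .
\end{align*}
By \eqref{two}, $w_t\le C(Yh)^\beta\log^{5/2}Z$. As $\theta<1/2$, it follows that
\[
Z_t\le CZ_{t-1}^\theta(\log Z_{t-1})^{5/(2\beta)}\le C\sqrt{Z_{t-1}} .
\]
At $t=\lceil T/2\rceil$ we have $\log Z_t\le CT$, because $w_t\le1$. Iterating gives $\log Z_T\le C+CT2^{-\lfloor T/2\rfloor}\le C$. The first bound in \eqref{two} now yields $r(Q_T)\le Ch_T$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{main}
Let $m_n$ be the estimates of Algorithm~\ref{alg}, for any $\mu\in[0,1]$.
\begin{enumerate}
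\item For every density, $\Gamma_t\to\sqrt{f^*}$ a.s. If $f$ has a well-separated mode $m^*$, then $m_n\to m^*$ a.s.
\item Let
\[
\psi_n=\Big(\frac{\log\log n}{n}\Big)^{1/(2\beta+p)}\ \text{ if }\alpha=\beta,\qquad
\psi_n=\Big(\frac{\log^5n}{n}\Big)^{\gamma}\ \text{ if }\alpha<\beta .
\]
There is a constant $C$ such that, for all $f\in\cP(\alpha,\beta,L)$ and $n_0\ge C$,
\[
\PP\big(\|m_n-m^*\|\le C\psi_n\text{ for all }n\ge n_0\big)\ge1-C/\log n_0 .
\]
In particular $\limsup_n\|m_n-m^*\|/\psi_n\le C$ a.s.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $e^{-\lambda_t}\le(t+1)^{-2}$. By Proposition~\ref{good}, all epochs $t\ge T/2$ are good with probability at least $1-C/T$. Hence a.s.\ only finitely many epochs are bad. On this event, \eqref{sandwich} and \eqref{crude} give $\liminf_t\Gamma_t\ge g(Q)$ for every cube $Q$, and $\Gamma_t\le g(Q_t)\le\sqrt{f^*}$ for large $t$. By the Lebesgue differentiation theorem, $\sup_Qg(Q)=\sqrt{f^*}$. So $\Gamma_t$ and $g(Q_t)$ both tend to $\sqrt{f^*}$, and statement 1 follows from Lemma~\ref{geom}.

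For statement 2, apply Proposition~\ref{contract} to the number $T$ of complete epochs at each time $n\ge n_0$. Since $2^T\asymp n$, we have $h_T\asymp\psi_n$.
\end{proof}

The iterated logarithm disappears when accuracy is required at one time only.

\begin{corollary}\label{fixed}
Given $n\ge C$ and $\delta\in[1/n,1/2]$, run Algorithm~\ref{alg} with $\mu=0$ and $\lambda_t=\lceil\log(1/\delta)\rceil+T+1-t$ for $t\le T$. For every $f\in\cP(\beta,\beta,L)$, with probability at least $1-\delta$,
\[
\|m_n-m^*\|\le C\big(\log(1/\delta)/n\big)^{1/(2\beta+p)} .
\]
\end{corollary}
\begin{proof}
We have $\sum_{t\le T}e^{-\lambda_t}\le\delta$. Since $\log(1/\delta)\le(T+2)\log2$, the levels satisfy the conditions of Proposition~\ref{contract} for large $T$. Finally $b_T\le C\log(1/\delta)/n$.
\end{proof}

We turn to the refinement.

\begin{theorem}\label{newton}
For every $s>2$ and every $f\in\cS(s,L)$,
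\[
\limsup_{n\to\infty}\Big(\frac{n}{\log\log n}\Big)^{(s-1)/(2s+p)}\|\tilde m_n-m^*\|\le C\quad\text{a.s.}
\]
\end{theorem}
\begin{proof}
Here $b_t=\lambda_t2^{-t}$. By Theorem~\ref{main}, a.s.\ $\Gamma_t\to\sqrt{f^*}$ and $\|x_t-m^*\|=o(1/t)$. By construction $\|y_t-x_t\|\le1/t$. So $y=y_{t-1}$ satisfies $\|y-m^*\|=O(1/t)$.

\emph{Noise.} Given the earlier epochs, the terms of $D_{\nu,j}$ are independent. They are bounded by $C2^{j(|\nu|+p)}$ and have second moment at most $f^*\|\partial^\nu K\|_{L^2}^22^{j(2|\nu|+p)}$. By Bernstein's inequality \cite{blm}, with probability at least $1-2e^{-2\lambda_t}$,
\[
\big|D_{\nu,j}-(\partial^\nu K_{2^{-j}}*f)(y)\big|\le2^{j(|\nu|+p/2)}\sqrt{b_t}\,\Big(2\sqrt{f^*}\,\|\partial^\nu K\|_{L^2}+C\sqrt{2^{jp}b_t}\Big).
\]
Now $2^{pJ_t}b_t\to0$ and $\sum_t(J_t+1)e^{-2\lambda_t}<\infty$. Thus a.s., for large $t$, the left side is at most $\tau_{\nu,j}$ for all $\nu$ and $j\le J_t$.

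\emph{Bias.} Let $P$ be the Taylor polynomial of $f$ at $y$ of degree $k=\lceil s\rceil-1\ge2$. Once $\|y-m^*\|\le1/(2L)$, we have $|f(x)-P(x)|\le C\|x-y\|^s$ for almost all $x$. For $\|x-y\|\le1/(2L)$ this follows from A3, and for other $x$ from $f^*\le L$ and $k<s$. Since $(\partial^\nu K_\e*P)(y)=\partial^\nu f(y)$, there is a constant $C_1$ with
\[
\big|(\partial^\nu K_{2^{-j}}*f)(y)-\partial^\nu f(y)\big|\le C_12^{-j(s-|\nu|)} .
\]

\emph{Selection.} Let $j'$ be the smallest $j\ge0$ with $C_12^{-j(s-|\nu|)}\le\tau_{\nu,j}$. For large $t$ we have $2^{-j'}\asymp b_t^{1/(2s+p)}$, and hence $j'\le J_t$. For $j'\le i\le J_t$, the two bounds above give $|D_{\nu,i}-\partial^\nu f(y)|\le2\tau_{\nu,i}$. As $\tau_{\nu,i}$ increases with $i$, the index $j'$ passes the test of step 2. The selected index is then at most $j'$, so the selected average has error at most
\[
6\tau_{\nu,j'}\le Cb_t^{(s-|\nu|)/(2s+p)} .
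\]
Therefore $H\to H^*=\nabla^2f(m^*)$ and $\|u-\nabla f(y)\|\le C\delta_t$, where $\delta_t=b_t^{(s-1)/(2s+p)}$.

\emph{Newton step.} By A1 and A3, $f(m^*)=f^*$, $\nabla f(m^*)=0$, and the eigenvalues of $H^*$ are at most $-2/(pL)$. So $H^{-1}$ exists and has norm at most $C$ for large $t$. The point $y'=y-H^{-1}u$ satisfies
\[
y'-m^*=H^{-1}\big[(H-H^*)(y-m^*)+\big(H^*(y-m^*)-\nabla f(y)\big)+\big(\nabla f(y)-u\big)\big].
\]
Hence $\|y'-m^*\|\le o(1)\|y_{t-1}-m^*\|+C\delta_t=o(1/t)$, and step 3 accepts $y'$ for all large $t$. Since $\delta_{t-1}\le2\delta_t$, the ratios $q_t=\|y_t-m^*\|/\delta_t$ eventually satisfy $q_t\le q_{t-1}/2+C$. Thus $\limsup_tq_t\le2C$.
\end{proof}

\begin{remark}
If $s$ is known, one bandwidth $2^{-j}\asymp b_t^{1/(2s+p)}$ per epoch suffices. The same proof without the selection step gives the same rate with $O(p^2)$ registers.
\end{remark}

\begin{remark}
The exponential density, on which the estimate of \cite{kam} is biased, lies in $\cP(1,1,L)$ for some $L$. So $m_n\to0$ at the rate $(\log\log n/n)^{1/3}$. The normal and Cauchy densities lie in some $\cS(s,L)$ for every $s$, as do finite normal mixtures with a unique, nondegenerate highest peak. For these, $\|\tilde m_n-m^*\|\le n^{-1/2+o(1)}$ a.s.
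\end{remark}

\section{Optimality of the Rates}

In this section $L$ exceeds a constant that depends only on $p$ and the exponents of the class. We write $\mathbf e$ for the first coordinate vector. Estimators may use a random seed independent of the data.

\subsection{Unlimited Memory}

The following lemma is a variant of the argument in \cite{dh}, arranged so that the conclusion holds with probability one.

\begin{lemma}\label{tree}
Let $f_\omega$, $\omega\in\{-1,1\}^{\mathbb N}$, be a measurable family of densities with modes $m_\omega$. Suppose that there are $c_0,A,\zeta,q>0$ such that, whenever $\omega$ and $\omega'$ first differ at position $j$,
\[
\|m_\omega-m_{\omega'}\|\ge c_04^{-j\zeta},\qquad\int\frac{(f_\omega-f_{\omega'})^2}{f_{\omega'}}\le A4^{-jq}.
\]
Then for every sequence of estimators $\hat m_n$ there is an $\omega$ such that, a.s.\ under $f_\omega$,
\[
\limsup_n\,(n/\log\log n)^{\zeta/q}\,\|\hat m_n-m_\omega\|\ge\tfrac12c_0(2A)^{-\zeta/q}.
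\]
\end{lemma}
\begin{proof}
Draw $\omega$ as a sequence of independent fair signs. Let $n_j=\lfloor4^{jq}\log j/(2A)\rfloor$, and let $\F_j$ be generated by the seed, $\omega_1,\dots,\omega_{j-1}$ and $X_1,\dots,X_{n_j}$. Let $\pi_\pm$ be the joint density of these samples given $\omega_1,\dots,\omega_{j-1}$ and $\omega_j=\pm1$. By the convexity of $(u,v)\mapsto u^2/v$,
\[
\int\pi_\pm^2/\pi_\mp\le(1+A4^{-jq})^{n_j}\le\sqrt j .
\]
So the ratio $\Lambda_j=\pi_{\omega_j}/\pi_{-\omega_j}$, evaluated at the samples, has $\E\Lambda_j\le\sqrt j$ and $\E\Lambda_j^{-1}\le1$. By Markov's inequality, the event $B_j=\{\Lambda_j\notin[1/j,j]\}$ has probability at most $2/\sqrt j$. Hence $\sum_j\mathbf 1_{B_j}/j<\infty$ a.s. The event $B_j$ is unchanged when $\Lambda_j$ is inverted, so it belongs to $\F_j$. Outside $B_j$, each value of $\omega_j$ has conditional probability at least $1/(j+1)$ given $\F_j$.

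Each value of $\omega_j$ determines, together with $\omega_1,\dots,\omega_{j-1}$, a set of possible modes. Guess $\omega_j$ by choosing the set nearer to $\hat m_{n_j}$. The guess is $\F_j$-measurable, so the event $E_j\in\F_{j+1}$ that it is wrong satisfies
\[
\sum_j\PP(E_j\mid\F_j)\ge\sum_j\frac{1-\mathbf 1_{B_j}}{j+1}=\infty\quad\text{a.s.}
\]
By L\'evy's extension of the Borel--Cantelli lemma \cite{williams}, this divergence implies that infinitely many $E_j$ occur a.s. On $E_j$ we have $\|\hat m_{n_j}-m_\omega\|\ge c_04^{-j\zeta}/2$. Also $(\log\log n_j)/n_j\sim2A4^{-jq}$. By Fubini's theorem, the conclusion holds for almost every $\omega$.
\end{proof}

\begin{theorem}\label{lil}
There is $c>0$ such that the following hold for every sequence of estimators $\hat m_n$.
\begin{enumerate}
\item For some $f\in\cP(\beta,\beta,L)$, $\ \limsup_n(n/\log\log n)^{1/(2\beta+p)}\|\hat m_n-m^*\|\ge c$ a.s.
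\item For some $f\in\cS(s,L)$, $\ \limsup_n(n/\log\log n)^{(s-1)/(2s+p)}\|\hat m_n-m^*\|\ge c$ a.s.
\end{enumerate}
\end{theorem}
\begin{proof}
In this proof $h_j=4^{-j}$, and $\rho$ is a normalizing constant. In both constructions $\rho$ does not depend on $\omega$.

For statement 1, let $z_j=2\sum_{i=1}^j\omega_ih_i\mathbf e$ and $B_j=\{\|x-z_j\|\le h_j\}$ for $j\ge0$. These sets are nested and shrink to a point $m_\omega$. Put $f_\omega=\rho\sum_{j\ge0}h_j^\beta\mathbf 1_{B_j}$. On $B_{j-1}\setminus B_j$ we have $f^*-f_\omega\ge\rho h_j^\beta$ and $\|x-m_\omega\|\le8h_j$, and outside $B_0$ we have $f_\omega=0$. This gives A1. The set $B_j$ contains cubes of levels $2j$ and $2j+1$, and $f^*-f_\omega\le Ch_j^\beta$ on it. This gives A2.

If $\omega$ and $\omega'$ first differ at $j$, their sets $B_j$ are $2h_j$ apart. The two densities agree outside $B_{j-1}$. Inside it they are at least $\rho$ and differ by at most $Ch_j^\beta$. So Lemma~\ref{tree} applies with $\zeta=1$ and $q=2\beta+p$.

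For statement 2, fix a smooth function $\varphi$ that is supported in $[-1,1]^p$, is odd in $x_1$, and equals $x_1$ for $\|x\|\le1/2$. For a small constant $\eta\le1/8$, let $z_j=\eta\sum_{i=1}^j\omega_ih_i^{s-1}\mathbf e$ and $m_\omega=\lim_jz_j$. Then $\|m_\omega-z_{j-1}\|\le h_j/6$. Let $f_\omega=0$ outside $[-1,1]^p$, and inside put
\[
f_\omega(x)=\rho\Big(p-\tfrac12|x|_2^2+\eta\sum_{j\ge1}\omega_jh_j^s\,\varphi\big((x-z_{j-1})/h_j\big)\Big).
\]
Every term of the series is supported in $[-1,1]^p$ and has integral zero. The series and its derivatives up to order $k=\lceil s\rceil-1$ converge uniformly. For small $\eta$ we therefore have $f_\omega\ge\rho/4$ on $[-1,1]^p$, and the eigenvalues of its Hessian lie in $[-3\rho/2,-\rho/2]$. Each term is linear near $m_\omega$, so
\[
\nabla f_\omega(m_\omega)=\rho\Big(-m_\omega+\eta\sum_j\omega_jh_j^{s-1}\mathbf e\Big)=0 .
\]
Hence $m_\omega$ is the mode and $f_\omega\in\cP(2,2,L)$.

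By scaling, the derivatives of order $k$ of each term have H\"older constant at most $C$ for the exponent $s-k$. Since $k\ge2$, those of the $j$-th term vanish outside the shell $h_j/3\le\|x-m_\omega\|\le7h_j/6$. The shells are disjoint, so at most two terms contribute to the difference between any two points. This gives A3.

If $\omega$ and $\omega'$ first differ at $j$, then $\|m_\omega-m_{\omega'}\|\ge2\eta h_j^{s-1}(1-\sum_{i\ge1}4^{-i})\ge\eta h_j^{s-1}$. The first $j-1$ terms of the two series agree, so $\|f_\omega-f_{\omega'}\|_{L^2}\le C\sum_{i\ge j}h_i^{s+p/2}\le Ch_j^{s+p/2}$. So Lemma~\ref{tree} applies with $\zeta=s-1$ and $q=2s+p$.
\end{proof}

\subsection{Limited Memory}

\begin{definition}
An $S$-bit algorithm has at most $2^S$ states. Its next state is an arbitrary measurable function of the current state, the new sample, the time and the seed. Its output is a function of the final state and the seed.
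\end{definition}

\begin{theorem}\label{memory}
Let $\alpha<\beta$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $S\ge1$ and every $S$-bit algorithm $\hat m_n$, some $f\in\cP(\alpha,\beta,L)$ satisfies
\[
\PP\Big(\|\hat m_n-m^*\|\ge c\max\{n^{-\gamma_1},(nS)^{-\gamma_2}\}\Big)\ge\frac12 .
\]
\end{theorem}
\begin{proof}
We hide a narrow peak on a wide plateau. For a small constant $c_1\le1$, put
\[
r=c_1\max\{n^{-\gamma_1},(nS)^{-\gamma_2}\},\qquad h=r^\kappa,\qquad\e=r^\beta=h^\alpha .
\]
Then $c_1n^{-\gamma_1}\le r\le n^{-\gamma_2}$ and $h/r\to0$. All limits below are as $n\to\infty$, uniformly in $S$.

\emph{Step 1: the densities.} Let $f_0(x)=\rho\,(2-\max(\|x\|,r)^\beta)$ on $[-1,1]^p$ and $f_0=0$ elsewhere, where $\rho\asymp1$ normalizes. On $[-r,r]^p$ it has a constant value $F\in[\rho,2\rho]$. Let $z_1,\dots,z_I$ be the points of the grid $4h\{0,\dots,\lfloor r/(4h)\rfloor-1\}^p$, so that $I\asymp(r/h)^p$. The sets $A_i=\{\|x-z_i\|<h\}$ and $A_i'=A_i+2h\mathbf e$ are all disjoint and lie in $[-r,r]^p$. Define
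\[
\phi_i(x)=1-\|x-z_i\|^\alpha/h^\alpha\ \text{ on }A_i,\qquad \phi_i(x)=-\phi_i(x-2h\mathbf e)\ \text{ on }A_i',
\]
and $\phi_i=0$ elsewhere. Then $f_i=f_0(1+\e\phi_i)$ is a density with mode $z_i$ and $f_i^*=F(1+\e)$.

On $A_i$ we have $f_i^*-f_i(x)=F\|x-z_i\|^\alpha$. On the rest of $[-1,1]^p$ we have $f_i^*-f_i(x)\asymp\max(\|x\|,r)^\beta$ and $h\le\|x-z_i\|\le2$, and there
\[
2^{-\beta}\|x-z_i\|^\beta\le\max(\|x\|,r)^\beta\le C\big(h^\alpha+\|x-z_i\|^\beta\big)\le C\|x-z_i\|^\alpha .
\]
Outside $[-1,1]^p$ we have $f_i=0$ and $\|x-z_i\|\ge1/2$. Hence $f_i\in\cP(\alpha,\beta,L)$ for $1\le i\le I$.

Let $\PP_i$ refer to sampling from $f_i$. Let $\mathrm{TV}_i$ be the total variation distance between the laws of $\hat m_n$ under $\PP_0$ and $\PP_i$. For large $n$, a ball of radius $r/16$ contains at most $(1+r/(32h))^p\le I/4$ of the $z_i$. Therefore
\[
\frac1I\sum_{i=1}^I\PP_i\big(\|\hat m_n-z_i\|\le r/16\big)\le\frac14+\frac1I\sum_{i=1}^I\mathrm{TV}_i ,
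\]
and it suffices to prove that
\begin{equation}\label{tv}
\frac1I\sum_{i=1}^I\mathrm{TV}_i\le\frac18+o(1).
\end{equation}

\emph{Step 2: too few samples.} Let $v=\int_{A_i\cup A_i'}f_0\asymp h^p$. Then $\e^2v\asymp r^{1/\gamma_1}$ and $\e^2v/I\asymp r^{1/\gamma_2}$. By the choice of $r$,
\begin{equation}\label{min}
\min\{n\e^2v,\ n\e^2vS/I\}\le Cc_1^{2\beta}.
\end{equation}
We use the inequality
\begin{equation}\label{log}
-\log(1+x)\le-x+x^2\qquad(x\ge-1/2).
\end{equation}
It shows that $\mathrm{KL}(f_0^{\otimes n}\,\|\,f_i^{\otimes n})\le n\e^2v$. If $n\e^2v\le1/32$, Pinsker's inequality gives \eqref{tv}. From now on assume that $n\e^2v>1/32$. For small $c_1$, \eqref{min} then gives $n\e^2vS/I\le Cc_1^{2\beta}$.

\emph{Step 3: reduction to signs.} Let $U_l=X_l-2h\mathbf e$ if $X_l\in\bigcup_iA_i'$, and $U_l=X_l$ otherwise. When $U_l\in\bigcup_iA_i$, let $\xi_l=1$ if $X_l=U_l$ and $\xi_l=-1$ otherwise. The law of $U=(U_1,\dots,U_n)$ is the same under $\PP_0,\dots,\PP_I$. Given $U$, the signs are independent under each of these laws. They are fair under $\PP_0$, and under $\PP_i$ the sign $\xi_l$ has mean $\e\phi_i(U_l)$.

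Let $D=\lfloor1/(2\e)\rfloor$ and cut the stream into blocks of length $b=\lfloor D/(6v)\rfloor$, the last possibly shorter. Since $b\asymp1/(\e v)$ and $n\e v\ge1$, there are at most $Cn\e v$ blocks. Call $U$ regular if no block has more than $D$ of its points $U_l$ in any one $A_i$. The probability that $U$ is not regular is at most
\[
nI\binom bDv^D\le nI(e/6)^D=o(1),
\]
because $I$ is at most polynomial in $n$ while $D$ is at least a positive power of $n$.

\emph{Step 4: the information kept from one block.} Fix the seed, a regular $U$, a block, and the state at the start of the block. The state $W$ at its end is a function of the signs in the block. The likelihood ratio of these signs, for $\PP_i$ against $\PP_0$, is
\[
\Lambda_i=\prod_{l:\,U_l\in A_i}\big(1+\e\xi_l\phi_i(U_l)\big)\in[1/2,2],
\]
where $l$ runs over the block and there are at most $D$ factors. Changing one sign affects only one $\Lambda_i$, and by at most $4\e$.

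Let $\theta\in\R^I$ with $|\theta|_2=1$, and let $Y=\sum_i\theta_i(\Lambda_i-1)$. Then $\E_0Y=0$. If $d_l$ is the largest change in $Y$ caused by changing $\xi_l$, then $\sum_ld_l^2\le16\e^2D\le8\e$. The bounded differences inequality \cite{blm} gives $\E_0e^{uY}\le\exp(u^2\sum_ld_l^2/8)\le e^{\e u^2}$ for all real $u$. For a state $w$ with $\pi_w=\PP_0(W=w)>0$, Jensen's inequality now yields
\[
u\,\E_0[Y\mid W=w]\le\e u^2+\log(1/\pi_w).
\]
Optimizing over $u$ and then over $\theta$ gives $\sum_i(\E_0[\Lambda_i\mid W=w]-1)^2\le4\e\log(1/\pi_w)$.

The likelihood ratio of $W$ is $\E_0[\Lambda_i\mid W]\ge1/2$, and the entropy of $W$ is at most $S$. So by \eqref{log}, the laws $\PP_i^W$ of $W$ satisfy
\[
\sum_{i=1}^I\mathrm{KL}(\PP_0^W\,\|\,\PP_i^W)\le\sum_{i=1}^I\E_0\big(\E_0[\Lambda_i\mid W]-1\big)^2\le4\e S .
\]

\emph{Step 5: all blocks.} Given the seed and $U$, the states at the ends of the blocks form a Markov chain under each $\PP_i$. In the chain rule for KL divergence, the starting state of each block is averaged under $\PP_0$, which does not depend on $i$. So the bounds of Step 4 add over the blocks. For regular $U$, the KL divergences between the laws of the final state thus have average over $i$ at most
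\[
Cn\e v\cdot4\e S/I\le Cc_1^{2\beta}\le1/32 ,
\]
once $c_1$ is small. By the inequalities of Pinsker and Jensen, the average conditional total variation distance is at most $1/8$. Averaging over the seed and $U$ gives \eqref{tv}.
\end{proof}

\begin{remark}
With $S=n^{\mu+o(1)}$, the lower bound is $n^{-\gamma+o(1)}$, which matches Theorem~\ref{main}. The unrestricted exponent $\gamma_1$ is reached exactly when $\mu\ge p(\kappa-1)/(2\beta+p\kappa)$. For example, let $p=1$, $\alpha=1$ and $\beta=2$. The optimal exponent is $1/7$ with logarithmic memory, and it grows linearly in $\mu$ until it reaches $1/6$ at $\mu=1/6$.
\end{remark}

\begin{remark}
Memory of order $\log n$ is needed for any polynomial rate. For a fixed seed, an $S$-bit algorithm has at most $2^S$ outputs. To locate a random translate of one density within $\psi$ with probability $1/2$, the shift being uniform on $[0,1]^p$, it therefore needs $2^S(2\psi)^p\ge1/2$.
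\end{remark}

\section{Conclusions and Future Work}

We have shown that the global mode of a density can be found in one pass with a single counter and no tuning. For peaks of a single order, the almost sure rate is the best that any estimator can have. The same is true of the Newton refinement at smooth peaks. For peaks between two orders, we found the optimal exponent as a function of the memory.

Three matters remain open. For $\alpha<\beta$, our upper and lower bounds differ by a power of $\log n$. We do not know whether the rate of Theorem~\ref{newton} can be reached for unknown $s$ with a bounded number of registers. Finally, we have neither optimized the constants nor run experiments, so the behavior of the method at moderate sample sizes is still to be studied.

\end{document}
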